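# A Calculus-Free Proof of the Regret Bound for Online-Optimized RAG

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online-Optimized RAG (Pan, Li and Wang, 2025) adjusts the embeddings of a tool retriever using success/failure feedback. Its main guarantee bounds the expected cross-entropy regret in terms of the initial embeddings and the probabilities assigned to the correct tools. In this note, we prove that bound, with the same constants, by expanding one square and applying $\log x\ge 1-1/x$. The proof takes no derivative, invokes no result on convex functions, and needs no auxiliary lemma. It applies to every fixed comparator and identifies the slack in the bound exactly. We also show by example that the right-hand side of the original statement must be read in expectation, as it is in the original proof.

## 1 Introduction

Language-model agents often choose tools through retrieval-augmented generation (RAG), scoring each tool by the inner product of its embedding with an embedded query. Pan et al. (2025) propose to keep training the tool embeddings after deployment, observing only whether each retrieved tool was correct. Their main result (Theorem 5.1 there) bounds the regret of this procedure on an arbitrary query sequence.

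Their proof, the only one we know of, treats the method as stochastic gradient descent. This route requires the gradient of the loss, a lemma that the update estimates it without bias, the convexity of the loss, and an item-by-item second-moment calculation. These facts are then inserted into the classical squared-distance argument (Zinkevich, 2003; Hazan, 2016).

We keep the squared distance and remove the reduction to gradient descent. The expected change of this distance can be computed directly, and the regret of the round appears in it as a summand. The closest precedent for this viewpoint is the full-information analysis of Kivinen and Warmuth (2001). Appendix A credits the individual ideas.

The note offers the following:

- **A short, self-contained proof.** Two displayed formulas and a sum over rounds give the theorem from the definitions.
- **A precise statement.** The bound holds against any fixed embeddings, so a hindsight optimum need not exist. We make explicit an expectation that the original statement omits, and show that it is necessary.
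- **Consequences of the same formulas.** We obtain an exact expression for the expected regret, and bounds for two variants of the update.

## 2 Problem Setup

### 2.1 Softmax retrieval

There are $I$ items, whose embeddings $\boldsymbol\theta_1,\dots,\boldsymbol\theta_I\in\mathbb R^d$ form the rows of $\boldsymbol\Theta\in\mathbb R^{I\times d}$. For a query $\boldsymbol q\in\mathbb R^d$, item $i$ is retrieved with probability

$$
p_i(\boldsymbol q,\boldsymbol\Theta)=\frac{\exp(\boldsymbol q^\top\boldsymbol\theta_i)}{\sum_{j=1}^I\exp(\boldsymbol q^\top\boldsymbol\theta_j)}. \tag{1}
$$

If the correct item is $i^*$, the loss is $-\log p_{i^*}(\boldsymbol q,\boldsymbol\Theta)$.

### 2.2 Online framework and regret

Fix any sequence $\{(\boldsymbol q_t,i_t^*)\}_{t=1}^T$. In round $t$, the learner holds embeddings $\boldsymbol\Theta_t$, sees $\boldsymbol q_t$, retrieves an item $i_t$, and learns whether $i_t=i_t^*$. Its regret against a comparator $\boldsymbol U\in\mathbb R^{I\times d}$ is its excess loss

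$$
\mathrm{Reg}(\boldsymbol U)=\sum_{t=1}^T r_t,\qquad r_t=\log\frac{p_{i_t^*}(\boldsymbol q_t,\boldsymbol U)}{p_{i_t^*}(\boldsymbol q_t,\boldsymbol\Theta_t)}.
$$

Pan et al. take $\boldsymbol U$ to be a minimizer $\boldsymbol\Theta^*$ of the total loss. All expectations are over $i_1,\dots,i_T$ and are therefore finite sums.

## 3 Online-Optimized RAG: Algorithm and Variants

We state the algorithm in matrix form, writing $\boldsymbol e_i$ for the $i$-th standard basis vector of $\mathbb R^I$.

> **Algorithm 1** (ORAG; Pan et al., 2025)
>
> **Input:** embeddings $\boldsymbol\Theta_1$ and learning rate $\eta>0$. For $t=1,\dots,T$:
>
> 1. Set $p_{t,i}=p_i(\boldsymbol q_t,\boldsymbol\Theta_t)$ for all $i$, and draw $i_t\sim\boldsymbol p_t$.
> 2. Set $w_t=1/p_{t,i_t^*}$ if $i_t=i_t^*$, and $w_t=0$ otherwise.
> 3. Update
> $$\boldsymbol\Theta_{t+1}=\boldsymbol\Theta_t-\eta\,(\boldsymbol p_t-w_t\boldsymbol e_{i_t^*})\,\boldsymbol q_t^\top. \tag{2}$$

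This is the original update, because its term $\mathbf 1\{i=i_t\}\mathbf 1\{i_t=i_t^*\}/p_{t,i_t}$ equals $w_t\mathbf 1\{i=i_t^*\}$. Given the past, the only random quantity in the step is the scalar $w_t$, which is nonzero with probability $p_{t,i_t^*}$. Writing $\mathbb E_t$ for expectation given $i_1,\dots,i_{t-1}$, we thus have

$$
\mathbb E_t[w_t]=1,\qquad \mathbb E_t[w_t^2]=1/p_{t,i_t^*}. \tag{3}
$$

### 3.1 Variants of the update

Pan et al. also suggest the following two modifications, which we analyze in Appendix B.3.

**Projection.** After each update, every embedding is projected onto a closed convex set, such as the unit ball.

**Single-item update.** Only the retrieved item moves: $\boldsymbol\Theta_{t+1}=\boldsymbol\Theta_t-\eta(1-w_t)\boldsymbol e_{i_t}\boldsymbol q_t^\top$.

## 4 Theoretical Analysis

**Theorem 4.1** (Pan et al., 2025, Theorem 5.1). *For every sequence $\{(\boldsymbol q_t,i_t^*)\}_{t=1}^T$, every $\boldsymbol\Theta_1$, every $\eta>0$ and every fixed $\boldsymbol U\in\mathbb R^{I\times d}$, Algorithm 1 satisfies*

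$$
\mathbb E[\mathrm{Reg}(\boldsymbol U)]\le\frac{\|\boldsymbol\Theta_1-\boldsymbol U\|_F^2}{2\eta}+\frac\eta2\sum_{t=1}^T\mathbb E\!\left[\frac1{p_{t,i_t^*}}-2p_{t,i_t^*}+1\right]\|\boldsymbol q_t\|_2^2. \tag{4}
$$

The original theorem is the case $\boldsymbol U=\boldsymbol\Theta^*$. It is printed without the expectation on the right, although $p_{t,i_t^*}$ is random. Inequality (4) is what the original proof establishes, and Proposition B.1 shows that the expectation cannot be removed.

The proof, given in full in Appendix C.1, rests on two observations. First, $\|\boldsymbol\Theta_{t+1}-\boldsymbol U\|_F^2$ is a quadratic polynomial in $w_t$, so (3) gives its conditional mean by substitution. Second, the cross term of this mean is an average of score differences. Under a softmax, score differences are logarithms of probability ratios, and so is $r_t$. The cross term therefore equals $r_t$ plus a relative entropy, which is nonnegative.

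The table compares the ingredients of the two proofs.

| Proof of Pan et al. | This proof |
|---|---|
| Gradient of the cross-entropy loss (quoted) | Not needed |
| Convexity of the loss and the first-order inequality for convex functions (quoted) | Take logarithms in (1) and use $\log x\ge1-1/x$ |
| Unbiasedness lemma for the gradient estimator | $\mathbb E_t[w_t]=1$ |
| Second moment, summed over items and sampled indices | $\mathbb E_t[w_t^2]=1/p_{t,i_t^*}$, in the same substitution |
| Expansion and telescoping of a squared distance | Retained |

The $O(\sqrt T)$ rate follows as in the original paper.

**Corollary 4.2** (Pan et al., 2025, Corollary 5.2). *Let $\bar\Theta,\bar q>0$ and $\underline p\in(0,1)$. Suppose that $\|\boldsymbol\Theta_1-\boldsymbol U\|_F^2\le\bar\Theta$, and that $\|\boldsymbol q_t\|_2^2\le\bar q$ and $p_{t,i_t^*}\ge\underline p$ almost surely for all $t$. Put $C=\bar q(1-\underline p)(1+2\underline p)/\underline p$. Then $\eta=\sqrt{\bar\Theta/(CT)}$ gives*

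$$
\mathbb E[\mathrm{Reg}(\boldsymbol U)]\le\sqrt{\bar\Theta\,C\,T}.
$$

## 5 Conclusion

The regret bound for Online-Optimized RAG follows from the definition of the softmax and two moments of a two-valued random variable. Our proof uses the same potential as the original. It is simpler in having fewer steps and fewer prerequisites: the regret is read directly from the change in that potential, with no facts imported from calculus or convex optimization.

## References

Auer, P., N. Cesa-Bianchi, Y. Freund, R. E. Schapire. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1) 48–77.

Balsubramani, A. 2026. Exact information accounting for SGD methods. arXiv:2610.00446.

Hazan, E. 2016. Introduction to online convex optimization. *Foundations and Trends in Optimization* 2(3–4) 157–325.

Joulani, P., A. György, C. Szepesvári. 2017. A modular analysis of adaptive (non-)convex optimization: Optimism, composite objectives, and variational bounds. *Algorithmic Learning Theory*. arXiv:1709.02726.

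Kakade, S. M., S. Shalev-Shwartz, A. Tewari. 2008. Efficient bandit algorithms for online multiclass prediction. *International Conference on Machine Learning*. 440–447.

Kivinen, J., M. K. Warmuth. 2001. Relative loss bounds for multidimensional regression problems. *Machine Learning* 45(3) 301–329.

Pan, Y., X. Li, H. Wang. 2025. Online-Optimized RAG for tool use and function calling. arXiv:2509.20415.

van der Hoeven, D. 2020. Exploiting the surrogate gap in online multiclass classification. arXiv:2007.12618.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *International Conference on Machine Learning*. 928–936.

## A Related Work

### A.1 Potential arguments and regret identities

Telescoping the squared distance to a comparator is the standard analysis of online gradient descent (Zinkevich, 2003; Hazan, 2016). Kivinen and Warmuth (2001) measure progress by such distances for softmax outputs, with relative entropy as the matching loss. The identity in (6) below is an instance of the three-point identity for that divergence, and the inequality in (6) is Gibbs' inequality with its usual proof. Together they give a one-line proof of the tangent inequality that Pan et al. obtain by quoting convexity.

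Another line of work keeps the terms that regret bounds usually discard. Joulani et al. (2017, Section 2.1) decompose regret exactly using a Bregman remainder of the loss, and Balsubramani (2026, Section 4.4) gives exact identities for stochastic gradient descent. The formula in Appendix B.2 is an explicit identity of this type. Applying those general results to ORAG would still require the gradient, the moments of its estimator, and the sign of the remainder.

### A.2 Multiclass prediction with bandit feedback

Importance weights and their moments (3) are standard in bandit learning (Auer et al., 2002), and Kakade et al. (2008) use them for multiclass prediction. Closer to the present setting, van der Hoeven (2020) runs gradient descent on a logistic loss multiplied by such a scalar weight. That algorithm uses a different sampling rule and update, and its guarantee concerns the number of mistakes.

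## B More Discussions

### B.1 The expectation on the right-hand side

Write $\varphi(x)=1/x-2x+1=(1/x-1)(1+2x)$.

**Proposition B.1.** *If the expectation on the right of (4) is deleted, the resulting inequality can fail with positive probability, even when $\boldsymbol U$ minimizes the total loss.*

*Proof.* Take $I=T=2$, $d=1$, $q_1=q_2=1$, $(i_1^*,i_2^*)=(1,2)$, $\boldsymbol\Theta_1=(\log3,0)^\top$ and $\eta=12$. A comparator that gives item 1 probability $a$ has total loss $-\log(a(1-a))\ge\log4$, so $\boldsymbol U=\boldsymbol 0$ is a minimizer.

We have $\boldsymbol p_1=(3/4,1/4)$. By (2), the gap $x=\theta_{2,1}-\theta_{2,2}$ equals $\log3+10$ after a success in round 1, and $\log3-6$ after a failure. The loss in round 2 is $\log(1+e^x)$, and all losses are positive. Hence

$$
\mathbb E[\mathrm{Reg}(\boldsymbol 0)]>\tfrac34\cdot10-\log4>6.
$$

A failure has probability $1/4$. After it, $1/p_{2,2}=1+3e^{-6}$, so $\varphi(p_{2,2})\le9e^{-6}$. Since $\varphi(3/4)=5/6$, the right-hand side on this event is at most

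$$
\frac{(\log3)^2}{24}+6\left(\frac56+9e^{-6}\right)<5.2. \qquad\square
$$

### B.2 The exact expected regret

Let $\boldsymbol u_t$ be the comparator's distribution, $u_{t,i}=p_i(\boldsymbol q_t,\boldsymbol U)$, and let $\mathrm{KL}(\boldsymbol p\|\boldsymbol u)=\sum_ip_i\log(p_i/u_i)$. Using only the equalities in (5) and (6) below, the proof of Theorem 4.1 gives

$$
\begin{aligned}
\mathbb E[\mathrm{Reg}(\boldsymbol U)]={}&\frac{\|\boldsymbol\Theta_1-\boldsymbol U\|_F^2-\mathbb E\|\boldsymbol\Theta_{T+1}-\boldsymbol U\|_F^2}{2\eta}-\sum_{t=1}^T\mathbb E\,\mathrm{KL}(\boldsymbol p_t\|\boldsymbol u_t)\\
&+\frac\eta2\sum_{t=1}^T\mathbb E\!\left[\frac1{p_{t,i_t^*}}-2p_{t,i_t^*}+\|\boldsymbol p_t\|_2^2\right]\|\boldsymbol q_t\|_2^2.
\end{aligned}
$$

The slack in (4) thus has exactly three sources: the final distance, the relative entropies, and the replacement of $\|\boldsymbol p_t\|_2^2$ by $1$.

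### B.3 Variants of Algorithm 1

**Projection.** Suppose the rows of $\boldsymbol U$ lie in the closed convex set. Euclidean projection cannot increase the distance to a point of that set, so (5) holds with "$\le$". The rest of the proof is unchanged, and (4) remains valid.

**Single-item update.** The vector $(1-w_t)\boldsymbol e_{i_t}=\boldsymbol e_{i_t}-w_t\boldsymbol e_{i_t^*}$ has conditional mean $\boldsymbol p_t-\boldsymbol e_{i_t^*}$, so the expected cross term in (5) is unchanged. By (3), its expected squared norm is $\mathbb E_t[(1-w_t)^2]=1/p_{t,i_t^*}-1$. Hence this variant satisfies (4), along its own iterates, with the smaller coefficient $1/p_{t,i_t^*}-1$ inside the expectation.

## C Appendix for Proofs

### C.1 Proof of Theorem 4.1

*Proof.* Let $D_t=\|\boldsymbol\Theta_t-\boldsymbol U\|_F^2$. Fix a round $t$ and drop its index from $\boldsymbol q_t,\boldsymbol p_t,w_t$. Put $y=i_t^*$, $u_i=p_i(\boldsymbol q,\boldsymbol U)$ and $\boldsymbol z=(\boldsymbol\Theta_t-\boldsymbol U)\boldsymbol q$. Expanding the square using (2),

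$$
D_{t+1}=D_t-2\eta\,(\boldsymbol p^\top\boldsymbol z-wz_y)+\eta^2\left(w^2-2wp_y+\|\boldsymbol p\|_2^2\right)\|\boldsymbol q\|_2^2. \tag{5}
$$

By (1), $z_i-z_y=\log\frac{p_i}{p_y}-\log\frac{u_i}{u_y}=r_t+\log\frac{p_i}{u_i}$. Averaging with weights $p_i$ and using $\log x\ge1-1/x$,

$$
\boldsymbol p^\top\boldsymbol z-z_y=r_t+\sum_ip_i\log\frac{p_i}{u_i}\ \ge\ r_t+\sum_i(p_i-u_i)=r_t. \tag{6}
$$

By (3), applying $\mathbb E_t$ to (5) replaces $w$ by $1$ and $w^2$ by $1/p_y$. With (6) and $\|\boldsymbol p\|_2^2\le1$, this gives $2\eta\,r_t\le D_t-\mathbb E_t[D_{t+1}]+\eta^2(1/p_y-2p_y+1)\|\boldsymbol q\|_2^2$. Take expectations, sum over $t$, use $D_{T+1}\ge0$, and divide by $2\eta$. $\square$

### C.2 Proof of Corollary 4.2

*Proof.* The function $\varphi(x)=1/x-2x+1$ is decreasing on $(0,1]$, and $C=\bar q\,\varphi(\underline p)$. So (4) is at most $\bar\Theta/(2\eta)+\eta CT/2$, which equals $\sqrt{\bar\Theta CT}$ at the stated $\eta$. $\square$
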